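# A GEOMETRIC THEORY FOR AN AUGMENTED PRECONDITIONED SUBSPACE ITERATION WITHOUT SYMMETRY OR SPECTRAL GAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of all eigenvalues of $Au=\lambda Mu$ in a disk $|\lambda|\le\Lambda$, where $A$ is nonsingular and $M$ is arbitrary. Only a preconditioner for $A$ is available. It contracts the error by a factor $\gamma<1$ in an inner product norm. In this setting preconditioned inverse iteration in a subspace can be unstable for every $\gamma>0$. We modify it in two ways: the initial subspace stays in every trial space, and the Schur vectors are supplemented by vectors obtained from a small Stein equation.

Let the subspace dimension exceed a bound governed by $\Lambda$, $\gamma$ and the singular values of $A^{-1}M$. Then, in exact arithmetic and with high probability for a suitable random start, all eigenvectors belonging to the disk are approximated with the convergence factor $(1+4\gamma)/5$. The residuals of all Ritz pairs in the disk obey a bound with the same factor. Nothing is assumed about spectral gaps, diagonalizability or eigenvalue condition numbers. For uniformly stable and uniformly preconditioned elliptic problems in $d\le3$ dimensions, $O(\Lambda^{d/2})$ vectors and $O(\log(\Lambda/\varepsilon))$ block steps give the accuracy $\varepsilon$ on every mesh. The theory extends to matrix polynomials.

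## 1. INTRODUCTION

Let $A,M\in\mathbf C^{n\times n}$ be large matrices with $A$ nonsingular. We want all eigenvalues of

$$Au=\lambda Mu \tag{1.1}$$

in a disk $|\lambda|\le\Lambda$, together with their eigenvectors. A different center is handled by shifting $A$. Neither matrix has to be Hermitian, $M$ may be singular, and the eigenvalues may be clustered, defective or arbitrarily ill conditioned. Discretized convection–diffusion operators are a typical source of such problems.

Inverse iteration applies $K=A^{-1}M$. We replace the solution of linear systems by a preconditioner $B^{-1}$ with

$$\|E\|\le\gamma<1,\qquad E=I-B^{-1}A. \tag{1.2}$$

The norm belongs to an inner product $(x,y)=(Ax)^{\mathsf H}H(Ay)$ with a Hermitian positive definite $H$. Then $(x,Ky)=(Ax)^{\mathsf H}HMy$ can be evaluated without solving a system in $A$. Three choices are of interest.

1. If $A$ is Hermitian positive definite, $H=A^{-1}$ gives the energy norm and $(x,Ky)=x^{\mathsf H}My$.
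2. For $H=I$, condition (1.2) reads $\|I-AB^{-1}\|_2\le\gamma$.
3. Suppose that $\|E\|_S\le\gamma$ in the norm of some Hermitian positive definite $S$. Then $H=B^{-\mathsf H}SB^{-1}$ gives $\|x\|=\|(I-E)x\|_S$. This norm satisfies (1.2), because $E$ commutes with $I-E$.

Orthogonality, adjoints ${}^*$, singular values and the ordering $\preceq$ refer to this inner product on $\mathbf C^n$, and to the Euclidean one on coefficient spaces. All matrix norms are operator norms, and $P_{\mathcal Y}$ is the orthogonal projector onto $\mathcal Y$. A *Ritz pair* $(\theta,y)$ of $\mathcal Y$ is a solution of $y=\theta P_{\mathcal Y}Ky$ with $0\ne y\in\mathcal Y$.

Let $V$ be an orthonormal basis of a subspace $\mathcal V$, and put $D_V=V^*KV$. Preconditioned inverse iteration in a subspace (SPINVIT) forms

$$\tilde V=VD_V-B^{-1}(AVD_V-MV)=KV-E(I-P_{\mathcal V})KV. \tag{1.3}$$

For invertible $D_V=\Theta^{-1}$ this spans the same space as the usual update $V-B^{-1}(AV-MV\Theta)$. Geometrically, each $v\in\mathcal V$ is sent into the ball with center $Kv$ and radius $\gamma\operatorname{dist}(Kv,\mathcal V)$.

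For symmetric positive definite problems, Neymeyr [15] used such balls to obtain sharp, mesh-independent estimates for every Ritz value. He also argued that the method converges from scratch in practice, so that it does for eigenproblems what multigrid does for boundary value problems. Earlier and later estimates for the symmetric case are found in [1, 4, 12, 19]. Neymeyr's argument rests on the minmax principle, which has no counterpart for (1.1).

For non-Hermitian problems, efficient preconditioned block methods exist [17], but the convergence results known to us are local. This applies to preconditioned one-step iterations [7], inexact inverse subspace iteration [16] and the Jacobi–Davidson method [8]. Their hypotheses involve the separation of the wanted eigenvalues from the remaining spectrum, which can be tiny for a non-normal matrix. The multilevel correction scheme [18] needs a coarse grid that already resolves the wanted eigenvalue. Even with exact operators, restarting with Ritz information can fail [6]. One can avoid these difficulties by solving the linear systems more and more accurately, or by never discarding a vector. Then either the work per step or the storage grows with the required accuracy.

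We show that neither is necessary. Put $\eta=(1-\gamma)/(20\Lambda)$ and

$$N=\sum_j\ln\bigl(1+2\kappa^2\sigma_j(K)^2/\eta^2\bigr). \tag{1.4}$$

Here $\kappa\ge1$ measures how well the random initial vectors fit the norm (see Section 3.2). We construct an iteration which stores $O(N+\ln(1/\delta))$ vectors and performs one step (1.3) per cycle. With probability at least $1-\delta$ it approximates every eigenvector belonging to the disk with the convergence factor $(1+4\gamma)/5$. It misses no eigenvalue and produces no persistent spurious Ritz value in the disk. The result is useful when the singular values of $K$ decay, so that $N\ll n$.

The main new tool is a rule for truncating a trial space. It retains a bounded number of vectors and almost preserves the distance to every wanted eigenvector, even if the current Ritz values are meaningless.

Several ingredients have well-known origins. The ball picture is from [15]. Measuring the distance from a fixed invariant subspace to the iterates is the approach of [2]. A fixed coarse space is kept in the Rayleigh–Ritz step in [18]. Truncation by Gramians comes from model reduction [14], and the random start follows the ideas of [5, 9].

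Section 2 introduces the truncation rule. Section 3 contains the central Theorem 3.3, its consequences for the Ritz values, the random start and the extension to matrix polynomials. Section 4 treats elliptic problems and shows that the unmodified method can be unstable. Exact arithmetic is assumed throughout.

## 2. THE RITZ–STEIN SELECTION

In place of spectral information we use an ellipsoid which contains the image of the unit ball under $K$. A pair $(F,\eta)$ with $F\in\mathbf C^{n\times\ell}$ and $\eta>0$ is called a *majorant* if

$$KK^*\preceq\Gamma:=FF^*+\eta^2I. \tag{2.1}$$

We put

$$\mathcal W=\operatorname{span}F,\qquad m=\log_2\det(I+\eta^{-2}F^*F).$$

For instance, if $FF^*$ is the positive part of $KK^*-\eta^2I$, then $m=\sum_{\sigma_j>\eta}\log_2(\sigma_j^2/\eta^2)$ with $\sigma_j=\sigma_j(K)$. A computable majorant is given in Section 3.2.

We first describe the selection for small square matrices $D$ and $\Gamma_0$ with

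$$DD^*\preceq\Gamma_0,\qquad \eta^2I\preceq\Gamma_0. \tag{2.2}$$

Let $[Q_1,Q_2]$ be unitary, where $Q_1$ spans the invariant subspace of $D$ for its eigenvalues of modulus at least $\sqrt2\,\eta$. Write $D_{ij}=Q_i^*DQ_j$, $\Gamma_{22}=Q_2^*\Gamma_0Q_2$ and $\rho=2\eta$. The spectral radius of $D_{22}/\rho$ is less than $1/\sqrt2$. Hence the Stein equation

$$G=\Gamma_{22}+\rho^{-2}D_{22}GD_{22}^* \tag{2.3}$$

has a unique solution, and $G\succeq\Gamma_{22}$. Let $Q_3$ contain orthonormal eigenvectors of $G$ for all its eigenvalues larger than $\rho^2$. The selected space is

$$\mathcal Z=\operatorname{span}[Q_1,\;Q_2Q_3].$$

For normal $D$ and $\Gamma_0=DD^*+\eta^2I$, this is just a dominant invariant subspace. In general, $Q_2Q_3$ adds the directions in which powers of $D$ can be large although the eigenvalues are small.

**Lemma 2.1.** *Under (2.2) the following statements hold.*

*(a) $\dim\mathcal Z\le\log_2\det(\eta^{-2}\Gamma_0)$.*

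*(b) $\|(I-P_{\mathcal Z})\Gamma_0^{1/2}\|\le\rho$.*

*(c) Let $y,c,C,J$ be matrices with $y=(Dy+Cc)J$, $CC^*\preceq\Gamma_0$ and $\rho\|J\|\le t<1$. Then*

$$\|(I-P_{\mathcal Z})y\|\le\frac{t}{\sqrt{1-t^2}}\,\|c\|.$$

*Proof.* (a) Let $Q_1$ and $Q_3$ have $j_1$ and $j_3$ columns. We have $\det\Gamma_0=\det\Gamma_{22}\det\Sigma$, where the Schur complement $\Sigma$ is given by

$$x_1^*\Sigma x_1=\min_{x_2}\,(Q_1x_1+Q_2x_2)^*\Gamma_0(Q_1x_1+Q_2x_2).$$

Since $\Gamma_0\succeq DQ_1Q_1^*D^*=Q_1D_{11}D_{11}^*Q_1^*$, it follows that $\Sigma\succeq D_{11}D_{11}^*$. Therefore $\det(\eta^{-2}\Sigma)\ge2^{j_1}$.

From $Q_2^*D=D_{22}Q_2^*$ we get $D_{22}D_{22}^*\preceq\Gamma_{22}$. Thus $D_{22}=\Gamma_{22}^{1/2}T$ with $\|T\|\le1$, and (2.3) becomes

$$G=\Gamma_{22}^{1/2}\,(I+\rho^{-2}TGT^*)\,\Gamma_{22}^{1/2}.$$

Let $\alpha_i$ and $\beta_i$ be the eigenvalues of $G$ and $\Gamma_{22}$ in decreasing order. The $i$th eigenvalue of $TGT^*$ is at most $\alpha_i$. Horn's inequality $\prod_{i\le j}\sigma_i(XY)\le\prod_{i\le j}\sigma_i(X)\sigma_i(Y)$ (see [10]), applied to $X=\Gamma_{22}^{1/2}$ and $Y=(I+\rho^{-2}TGT^*)^{1/2}$, gives

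$$\prod_{i\le j_3}\beta_i\;\ge\;\prod_{i\le j_3}\frac{\alpha_i}{1+\alpha_i/\rho^2}\;\ge\;(\rho^2/2)^{j_3}=(2\eta^2)^{j_3}.$$

The remaining $\beta_i$ are at least $\eta^2$. Hence $\det(\eta^{-2}\Gamma_{22})\ge2^{j_3}$, which proves (a).

(b) By construction,

$$I-P_{\mathcal Z}=Q_2(I-Q_3Q_3^*)Q_2^*,\qquad\|(I-Q_3Q_3^*)G^{1/2}\|\le\rho. \tag{2.4}$$

The claim follows from $\Gamma_{22}\preceq G$.

(c) Put $z=G^{-1/2}Q_2^*y$. Multiplying the equation for $y$ by $G^{-1/2}Q_2^*$ yields

$$z=\Phi\begin{pmatrix}\rho z\\ c\end{pmatrix}J,\qquad\Phi=G^{-1/2}\bigl[\rho^{-1}D_{22}G^{1/2},\;Q_2^*C\bigr].$$

Equation (2.3) shows that $\Phi\Phi^*\preceq I$. Consequently $\rho^2\|z\|^2\le t^2(\rho^2\|z\|^2+\|c\|^2)$. By (2.4) we have $\|(I-P_{\mathcal Z})y\|\le\rho\|z\|$, and (c) follows. $\square$

The solution $G$ can be very large. Part (a) only counts its large eigenvalues, and this is why no resolvent bound will be needed.

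Now let $\mathcal Y\supseteq\mathcal W$ be a trial space with an orthonormal basis $Y$. The computable matrices

$$D=Y^*KY,\qquad\Gamma_0=Y^*\Gamma Y=(Y^*F)(Y^*F)^*+\eta^2I$$

satisfy (2.2). We call $\mathcal V=Y\mathcal Z$ the *Ritz–Stein selection* from $\mathcal Y$.

## 3. THE AUGMENTED SUBSPACE ITERATION

Given a majorant, start with any $\mathcal Y_0\supseteq\mathcal W$ and repeat the following steps for $k=0,1,\dots$

1. Compute the Ritz–Stein selection $\mathcal V_k$ from $\mathcal Y_k$.
2. Apply (1.3) to an orthonormal basis of $\mathcal V_k$ to obtain $\tilde V_k$.
3. Choose $\mathcal Y_{k+1}\supseteq\mathcal W+\operatorname{span}\tilde V_k$.

The *basic iteration* takes equality in both inclusions. Larger trial spaces are allowed, so restarted block Davidson methods with this selection are covered as well. The preconditioner may change from step to step, provided that (1.2) holds in the same norm.

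We follow approximate invariant pairs through the iteration. Let $X$ be a matrix with $n$ rows and let $J$ be square with $\|J\|\le\Lambda$. Put

$$U=KXJ,\qquad R=X-U,\qquad t=2\eta\Lambda,\qquad\operatorname{dist}(U,\mathcal Y)=\|(I-P_{\mathcal Y})U\|.$$

An eigenpair $(\lambda,u)$ corresponds to $X=U=u$, $J=\lambda$ and $R=0$. The first lemma shows that the selection increases its distance only by a factor $1+O(t^2)$.

**Lemma 3.1.** *Let $\mathcal V$ be the Ritz–Stein selection from $\mathcal Y\supseteq\mathcal W$, and let $t<1$. Then $\dim\mathcal V\le m$, and*

$$\|(I-P_{\mathcal Y})\Gamma^{1/2}\|\le\eta,\qquad\|(I-P_{\mathcal V})\Gamma^{1/2}\|\le2\eta, \tag{3.1}$$

$$\operatorname{dist}(U,\mathcal V)\le\frac{\operatorname{dist}(U,\mathcal Y)+t\|R\|}{\sqrt{1-t^2}}. \tag{3.2}$$

*By (2.1), the bounds (3.1) also hold with $K$ in place of $\Gamma^{1/2}$.*

*Proof.* Since $F=YY^*F$, we have $\det(\eta^{-2}\Gamma_0)=2^m$ and

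$$\Gamma=Y\Gamma_0Y^*+\eta^2(I-P_{\mathcal Y}),\qquad I-P_{\mathcal V}=Y(I-P_{\mathcal Z})Y^*+(I-P_{\mathcal Y}).$$

The dimension bound and (3.1) thus follow from Lemma 2.1(a) and (b).

Put $y=Y^*U$ and $e=(I-P_{\mathcal Y})U$. Then $X=Yy+e+R$, so that

$$y=Y^*KXJ=\bigl(Dy+Y^*K(e+R)\bigr)J.$$

Lemma 2.1(c) applies with $C=Y^*K$ and $c=e+R$. The two terms in $(I-P_{\mathcal V})U=e+Y(I-P_{\mathcal Z})y$ have orthogonal ranges. Hence

$$\operatorname{dist}(U,\mathcal V)^2\le\|e\|^2+\frac{t^2}{1-t^2}\bigl(\|e\|+\|R\|\bigr)^2.$$

The triangle inequality in $\mathbf R^2$ gives (3.2). $\square$

The second lemma is the contraction property of the preconditioned step.

**Lemma 3.2.** *It holds that*

$$\operatorname{dist}(U,\mathcal Y_{k+1})\le\bigl(\gamma+\tfrac32t\bigr)\operatorname{dist}(U,\mathcal V_k)+\tfrac32t\|R\|. \tag{3.3}$$

*Proof.* Let $V$ be the orthonormal basis of $\mathcal V_k$, and put

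$$P=VV^*,\qquad e=(I-P)U,\qquad h=K(e+R)J.$$

Then $K(PU)J=U-h$. The columns of $w=\tilde V_kV^*UJ$ lie in $\mathcal Y_{k+1}$. By (1.3),

$$w=(U-h)-E(I-P)(U-h),\qquad\text{that is,}\qquad U-w=h+Ee-E(I-P)h.$$

The bounds (3.1), which do not depend on $t$, give

$$\|(I-P_{\mathcal Y_{k+1}})h\|\le\tfrac t2(\|e\|+\|R\|),\qquad\|(I-P)h\|\le t(\|e\|+\|R\|).$$

Apply $I-P_{\mathcal Y_{k+1}}$ to $U-w$ and use $\|E\|\le\gamma<1$. $\square$

We can now state the central theorem.

**Theorem 3.3.** *Let (1.2) hold, let $(F,\eta)$ be a majorant, and let $20\eta\Lambda\le1-\gamma$. Put*

$$q=\gamma+4\eta\Lambda\le\frac{1+4\gamma}{5}.$$

*Then $\dim\mathcal V_k\le m$ for all $k$, so the basic iteration has $\dim\mathcal Y_k\le\ell+m$. For every $X$ and every $J$ with $\|J\|\le\Lambda$,*

$$\operatorname{dist}(KXJ,\mathcal Y_{k+1})\le q\operatorname{dist}(KXJ,\mathcal Y_k)+5\eta\Lambda\,\|X-KXJ\|, \tag{3.4}$$

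$$\operatorname{dist}(KXJ,\mathcal Y_k)\le\eta\|J\|\,q^k\|X\|+\tfrac13\|X-KXJ\|. \tag{3.5}$$

*Proof.* We have $t\le(1-\gamma)/10$. Hence $\gamma+\frac32t\le1$ and $(1-t^2)^{-1/2}\le1+t^2$, which implies

$$\frac{\gamma+\frac32t}{\sqrt{1-t^2}}\le\gamma+\tfrac32t+t^2\le\gamma+2t=q.$$

Inserting (3.2) in (3.3) gives

$$\operatorname{dist}(U,\mathcal Y_{k+1})\le q\operatorname{dist}(U,\mathcal Y_k)+\bigl(q+\tfrac32\bigr)t\|R\|.$$

Since $q\le1$, this proves (3.4). By (3.1) we have $\operatorname{dist}(U,\mathcal Y_0)\le\eta\|J\|\|X\|$. Finally, $1-q\ge16\eta\Lambda$, so summing the geometric series in (3.4) gives at most $\frac5{16}\|R\|$. This proves (3.5). $\square$

The dependence of the dimension on the determinant cannot be avoided if only the majorant is known. Let $\ell\le j\le n$, and let $x_1,\dots,x_j$ be orthonormal eigenvectors of $\Gamma$ for its largest eigenvalues $g_1,\dots,g_j$. Define $Kx_{i+1}=\sqrt{g_i}\,x_i$ cyclically, and let $K$ vanish on the orthogonal complement. Then (2.1) holds, and $K$ has $j$ distinct eigenvalues of modulus $\eta\,2^{m/(2j)}$. Thus the disk contains $j$ eigenvalues of (1.1) whenever $2j\log_2(1/(\eta\Lambda))\le m$.

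### 3.1. Convergence of the eigenvectors and Ritz values

For a non-normal problem, a good trial space need not yield good Ritz pairs. Here it does, because (3.5) holds for arbitrary vectors and its last coefficient is less than one.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3 the following statements hold.*

*(a) If $AX=MXJ$ and $\|J\|\le\Lambda$, then*

$$\operatorname{dist}(X,\mathcal Y_{k+1})\le q\operatorname{dist}(X,\mathcal Y_k),\qquad\operatorname{dist}(X,\mathcal Y_k)\le\eta\Lambda q^k\|X\|.$$

*In particular, $\sin\angle(u,\mathcal Y_k)\le q^k/20$ for every eigenvector $u$ with $|\lambda|\le\Lambda$.*

*(b) Every Ritz pair $(\theta,y)$ of $\mathcal Y_k$ with $|\theta|\le\Lambda$ satisfies*

$$\|y-\theta Ky\|\le\tfrac32\,\eta|\theta|\,q^k\|y\|.$$

*(c) Let $\mathcal C$ be a rectifiable Jordan curve in the disk on which $\sigma_{\min}(I-\lambda K)>\frac32\eta\Lambda q^k$. Then $\mathcal C$ encloses equally many eigenvalues of (1.1) and Ritz values of $\mathcal Y_k$, counted with algebraic multiplicities.*

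*Proof.* Part (a) is the case $R=0$. Write $P=P_{\mathcal Y_k}=YY^*$. For a Ritz pair we have $y-\theta Ky=-(I-P)\theta Ky$. Hence the left-hand side of (3.5), taken for $X=y$ and $J=\theta$, equals $\|y-\theta Ky\|$. This proves (b).

For $\lambda\in\mathcal C$ and $x\ne0$, inequality (3.5) gives

$$\|(I-P)\lambda Kx\|<\|(I-\lambda K)x\|.$$

Therefore $I-\lambda K+\alpha(I-P)\lambda K$ is nonsingular on $\mathcal C$ for all $\alpha\in[0,1]$. By the argument principle, the number of zeros of its determinant inside $\mathcal C$ does not depend on $\alpha$. For $\alpha=0$ these zeros are the eigenvalues. For $\alpha=1$ the determinant equals $\det(I-\lambda Y^*KY)$, whose zeros are the Ritz values. $\square$

Part (a) includes generalized eigenvectors. Indeed, the invariant subspace for the open disk has a basis $X$ with $\|J\|\le\Lambda$, as one sees by scaling a Jordan basis.

By (b), each Ritz pair in the disk is exact for a perturbation of $K$ of norm at most $\frac32\eta q^k$. By (c), the Ritz values converge to the eigenvalues in the open disk with the correct multiplicities. The conditioning of an eigenvalue enters only when this backward error is converted into a forward error.

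### 3.2. Starting from scratch

A majorant can be obtained from random vectors, without applying the adjoint of $K$. Let $L$ be a matrix with $n$ rows such that

$$I\preceq LL^*\preceq\kappa^2I. \tag{3.6}$$

If $\|E\|_2\le\gamma$, the third norm of Section 1 with $S=I$ permits $L=(1-\gamma)^{-1}I$. For the second norm one can take $L=(1-\gamma)^{-1}B^{-1}$. In both cases $\kappa=(1+\gamma)/(1-\gamma)$.

**Theorem 3.5.** *There is an absolute constant $C_0$ with the following property. Assume (1.2) and (3.6). Let $\eta>0$ and $0<\delta\le1/e$, define $N$ by (1.4), and choose integers $\ell,\nu\ge1$ with*

$$\ell\ge C_0\bigl(N+\ln(1/\delta)\bigr),\qquad\gamma^\nu\le\bigl(2+4\kappa\|K\|/\eta\bigr)^{-1}.$$

*Let $\Omega$ have $\ell$ columns, and let the real and imaginary parts of its entries be independent standard normal variables. Let $F$ result from $\nu$ steps of*

$$F\leftarrow F-B^{-1}\bigl(AF-\sqrt{2/\ell}\;ML\Omega\bigr),$$

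*started at zero. Then, with probability at least $1-\delta$, the pair $(F,\eta)$ is a majorant and $m\le4\ell$.*

The proof is given in Appendix A. For $\eta=(1-\gamma)/(20\Lambda)$, Theorem 3.3 and Corollary 3.4 then apply, and the trial spaces of the basic iteration have dimension at most $5\ell$. The start is performed once, and its cost does not depend on the final accuracy. The choice of $\ell$ and $\nu$ requires upper estimates for $N$ and $\|K\|$.

### 3.3. Polynomial eigenproblems

Consider next

$$Au=\sum_{i=1}^p\lambda^iM_iu,\qquad K_i=A^{-1}M_i.$$

The preconditioner is still one for $A$ alone. For iterative contour integral methods applied to nonlinear eigenproblems, local linear convergence is proved in [13]. The present theory gives convergence from scratch.

Put $\beta=\eta/\sqrt2$ and

$$\hat K=\sqrt2\,[K_1,\ \beta^{-1}K_2,\ \dots,\ \beta^{1-p}K_p].$$

A majorant is now defined by $\hat K\hat K^*\preceq\Gamma$. Theorem 3.5 provides one, since its proof applies to the rectangular matrix $\hat K$ with a block diagonal $L$.

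The iteration changes in two places.

- *Selection.* Let $\hat D$ be the block companion matrix with first block row $[\beta^{1-i}Y^*K_iY]_{i=1}^p$ and with blocks $\beta I$ on the subdiagonal. Apply the construction of Section 2 to $\hat D$ and $\hat\Gamma_0=\operatorname{diag}(\Gamma_0,\eta^2I,\dots,\eta^2I)$, which gives a space $\hat{\mathcal Z}$. Let $\mathcal Z$ consist of the first block components of $\hat{\mathcal Z}$, and put $\mathcal V=Y\mathcal Z$.
- *Preconditioned step.* Form (1.3) for each $M_i$, and include all resulting blocks $\tilde V^{(i)}$ in $\mathcal Y_{k+1}$.

**Theorem 3.6.** *With these definitions, Theorem 3.3 and Corollary 3.4 hold with $KXJ$ replaced by $\mathcal K(X)=\sum_iK_iXJ^i$, with $MXJ$ replaced by $\sum_iM_iXJ^i$, and with $\lambda K$ replaced by $\sum_i\lambda^iK_i$. The only further change is the dimension bound for the basic iteration, which becomes*

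$$\dim\mathcal Y_k\le\ell+m\dim\operatorname{span}\{M_1,\dots,M_p\}.$$

*Proof.* For a matrix $X$, let $\hat X$ be the block column with entries $2^{-1/2}\beta^{i-1}XJ^{i-1}$, $i=1,\dots,p$. Then

$$\mathcal K(X)=\hat K\hat XJ,\qquad\|\hat X\|\le\|X\|,$$

because $\beta^2\Lambda^2\le\frac12$. Splitting $\hat D$ into its first block row and the remaining rows gives

$$\hat D\hat D^*\preceq\operatorname{diag}(Y^*\hat K\hat K^*Y,\;2\beta^2I,\dots,2\beta^2I)\preceq\hat\Gamma_0.$$

Moreover, $\det(\eta^{-2}\hat\Gamma_0)=2^m$. So Lemma 2.1 applies, and $\dim\mathcal Z\le\dim\hat{\mathcal Z}\le m$.

The distance of the first block of any vector from $\mathcal Z$ is at most the distance of the whole vector from $\hat{\mathcal Z}$. Hence Lemma 2.1(b) carries over to $\mathcal Z$ and $\Gamma_0$. This gives (3.1), and therefore the same bounds with $\hat K$ in place of $\Gamma^{1/2}$.

Now put $U=\mathcal K(X)$, $R=X-U$, $y=Y^*U$ and $c=(I-P_{\mathcal Y})U+R$. The block column $\check y$ with entries $\beta^{i-1}yJ^{i-1}$ satisfies

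$$\check y=(\hat D\check y+C\hat c)J,$$

where $C$ has the first block $Y^*\hat K$ and zero blocks below it. Since $CC^*\preceq\hat\Gamma_0$, Lemma 2.1(c) gives (3.2) as before.

In the proof of Lemma 3.2, take $w=\sum_i\tilde V^{(i)}V^*UJ^i$ and $h=\mathcal K(e+R)$. The identity for $U-w$ and both bounds for $h$ remain valid. The proofs of Theorem 3.3 and Corollary 3.4 then apply unchanged. Finally, $\tilde V^{(i)}$ depends linearly on $M_i$, which gives the dimension bound. $\square$

## 4. TWO EXAMPLES

### 4.1. Elliptic eigenproblems

Consider a conforming finite element discretization of

$$-\operatorname{div}(\mathsf a\nabla u)+\mathsf b\cdot\nabla u+\mathsf cu=\lambda u$$

with homogeneous Dirichlet conditions on a bounded domain in $\mathbf R^d$, $d\le3$. The coefficients are bounded and may be complex. Let $M$ be the mass matrix and $S$ the stiffness matrix of the Laplacian. Assume that

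$$a_0\|x\|_S\le\|S^{-1}Ax\|_S\le a_1\|x\|_S,\qquad\|I-B^{-1}A\|_S\le\gamma<1, \tag{4.1}$$

with constants independent of the mesh. The first condition is the usual inf-sup stability and continuity. Multigrid preconditioners for nonsymmetric and indefinite problems are analyzed in [3]. We use the third norm of Section 1.

**Corollary 4.1.** *Assume (4.1), and let $\Lambda\ge2$ and $0<\varepsilon,\delta\le1/e$. With probability at least $1-\delta$, the basic iteration with the random start produces a trial space $\mathcal Y$ such that*

- *$\sin\angle(u,\mathcal Y)\le\varepsilon$ for all discrete eigenvectors with $|\lambda|\le\Lambda$;*
- *$\|y-\theta Ky\|\le\varepsilon\|y\|$ for all Ritz pairs with $|\theta|\le\Lambda$.*

*It stores $O(\Lambda^{d/2}+\ln(1/\delta))$ vectors and applies $B^{-1}$ to $O(\ln(\Lambda/\varepsilon))$ blocks of this size, including the start. The constants depend only on $a_0$, $a_1$, $\gamma$ and the domain.*

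*Proof.* Write $S=R_SR_S^{\mathsf H}$, using the elementwise factorization of the stiffness matrix. The map $S^{-1}R_S$ is a coisometry onto $\mathbf C^n$ with the $S$-norm. Furthermore,

$$B^{-1}R_S=(I-E)(A^{-1}S)(S^{-1}R_S).$$

Hence $L=a_1(1-\gamma)^{-2}B^{-1}R_S$ satisfies (3.6) with $\kappa=(a_1/a_0)(1+\gamma)^2(1-\gamma)^{-2}$.

The discrete eigenvalues of the Dirichlet Laplacian are no smaller than the continuous ones, and these are at least $cj^{2/d}$. Since $K=(A^{-1}S)(S^{-1}M)$, we obtain $\sigma_j(K)\le Cj^{-2/d}$. For $\eta=(1-\gamma)/(20\Lambda)$ it follows that

$$N\le\int_0^\infty\ln\bigl(1+C'\Lambda^2x^{-4/d}\bigr)\,dx=C''\Lambda^{d/2}.$$

The integral is finite because $d\le3$. Also $\nu=O(\ln\Lambda)$ suffices. Now apply Theorem 3.5 and Corollary 3.4. $\square$

The order $\Lambda^{d/2}$ is optimal. By Weyl's law, the Laplacian on a fine mesh already has this many eigenvalues in the disk.

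### 4.2. Instability of the classical selection

The next example shows that neither a large gap nor the fixed space $\mathcal W$ can replace the Stein equation.

**Proposition 4.2.** *Let $\gamma,\eta\in(0,1)$ and $s\ge1$. There is a problem with $\|E\|=\gamma$ and a majorant $(F,\eta)$, with $\ell=2$ and $m$ independent of $s$, that has the following properties. The eigenvalue $\lambda=1$ is simple and has condition number one. All other eigenvalues have modulus at least $1/\eta$. Nevertheless, the exact solution is an unstable fixed point of*

*(a) SPINVIT with subspaces of dimension $s$;*

*(b) the basic iteration with the Ritz–Stein selection replaced by the $s$ dominant Schur vectors of $Y^*KY$.*

*Proof.* Take $A=H=I$ and an orthonormal basis $u,g,f_1,f_2,f_3,z_1,\dots,z_{s-1}$. With $b=2/(\gamma\eta)$, define

$$Ku=u,\qquad Kf_1=bf_2,\qquad Kf_2=\eta f_3,\qquad Kz_i=\eta z_i,\qquad Ef_3=\gamma f_1.$$

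Let $K$ and $E$ vanish on the other basis vectors. The spectral statements are immediate. The matrix $F=[\sqrt2(u+\eta g/2),\,bf_2]$ gives a majorant, since

$$uu^*\preceq2(u+\eta g/2)(u+\eta g/2)^*+\tfrac12\eta^2gg^*.$$

We consider subspaces which contain all $z_i$. These vectors are preserved and decouple from the rest. For $v=u+e$ with a small $e\perp u$, the step (1.3) gives

$$\tilde v=u+Ke+E(e-Ke)+O(\|e\|^2). \tag{4.2}$$

(a) For $e=e_1f_1+e_2f_2+e_3f_3$, the linearized iteration is

$$(e_1,e_2,e_3)\mapsto\bigl(\gamma(e_3-\eta e_2),\;be_1,\;\eta e_2\bigr).$$

Its determinant is $\gamma\eta b=2$.

(b) The trial spaces $\mathcal W+\operatorname{span}\{u+e_1f_1+e_3f_3,z_1,\dots,z_{s-1}\}$ form a locally invariant family. For $e_1=e_3=0$, the matrix $Y^*KY$ has the simple eigenvalue $1$, the eigenvalue $\eta$ with multiplicity $s-1$, and the double eigenvalue $0$. Nearby, the selection therefore consists of the $z_i$ and one smoothly varying Ritz vector. The Galerkin conditions show that this vector is

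$$u+e_1f_1+be_1f_2+e_3f_3$$

up to terms of second order. Insert it in (4.2) and reduce modulo $\mathcal W$. The linearized iteration is

$$(e_1,e_3)\mapsto\bigl(\gamma(e_3-\eta be_1),\;\eta be_1\bigr),$$

and its determinant is $-2$.

In both cases the iteration is smooth near the fixed point and its derivative has an eigenvalue outside the closed unit disk. Hence the fixed point is unstable. $\square$

If $20\eta\le1-\gamma$, Theorem 3.3 applies to the same example with $\Lambda=1$. The Ritz–Stein selection then reduces the angle to $u$ by the factor $\gamma+4\eta$ in every step.

## 5. CONCLUSION

A contractive preconditioner for $A$ suffices to compute all eigenvalues of a non-normal problem in a disk, from a random start, with fixed storage and at nearly the rate of the preconditioned linear iteration. The spectral gap of the symmetric theory is replaced by an oversampling condition on the singular values of $A^{-1}M$. The monotonicity of the Ritz values is replaced by the contraction of the distance to each wanted eigenvector.

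The price is a larger subspace and a different selection rule. The constants have not been optimized, and for symmetric problems the estimates of [12, 15] remain the sharp ones for the individual Ritz values of SPINVIT. Rounding errors, in particular those in the Stein equation, are not analyzed here. Inner solvers which act nonlinearly on the columns are not covered either.

## APPENDIX A. PROOF OF THEOREM 3.5

We use the following result of Koltchinskii and Lounici [11]. Let $\hat\Sigma$ be the sample covariance of $\ell$ independent centered Gaussian vectors with covariance $\Sigma\ne0$ in a real Hilbert space, and put $r=\operatorname{tr}\Sigma/\|\Sigma\|$. There is an absolute constant $C$ such that, for $\tau\ge1$ and with probability at least $1-e^{-\tau}$,

$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|\max\Bigl\{\sqrt{r/\ell},\ r/\ell,\ \sqrt{\tau/\ell},\ \tau/\ell\Bigr\}.$$

We may assume $K\ne0$. Put

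$$Z=KL,\qquad\Psi=ZZ^*+\tfrac12\eta^2I,\qquad F_0=\sqrt{2/\ell}\,Z\Omega.$$

By (3.6) we have $KK^*\preceq ZZ^*\preceq\kappa^2KK^*$.

Regard $\mathbf C^n$ as a real Hilbert space with the inner product $\operatorname{Re}(\cdot,\cdot)$. The columns $\xi_i$ of $\Psi^{-1/2}Z\Omega$ are independent Gaussian vectors with covariance

$$\Sigma=\Psi^{-1/2}ZZ^*\Psi^{-1/2}\preceq I.$$

The real trace of $\Sigma$ is at most $2N$, since $x/(1+x)\le\ln(1+x)$ for $x\ge0$. For a sufficiently large $C_0\ge2$, we therefore have $\|\hat\Sigma-\Sigma\|\le\frac12$ with probability at least $1-\delta$. We work on this event.

The identity $|(x,\xi_i)|^2=(\operatorname{Re}(x,\xi_i))^2+(\operatorname{Re}(\mathrm ix,\xi_i))^2$ shows that

$$\Bigl\|\frac1{2\ell}\sum_i\xi_i\xi_i^*-\Sigma\Bigr\|\le\frac12.$$

Multiplying on both sides by $\Psi^{1/2}$ gives

$$2ZZ^*-\eta^2I\preceq F_0F_0^*\preceq6ZZ^*+\eta^2I. \tag{A.1}$$

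The computed matrix is $F=(I-E^\nu)F_0$. By (A.1) and the choice of $\nu$,

$$\|F-F_0\|\le\gamma^\nu\bigl(\sqrt6\,\kappa\|K\|+\eta\bigr)\le\eta/\sqrt2.$$

Hence

$$F_0F_0^*\preceq2FF^*+\eta^2I,\qquad FF^*\preceq2F_0F_0^*+\eta^2I.$$

The first inequality and (A.1) give $KK^*\preceq ZZ^*\preceq FF^*+\eta^2I$. Thus $(F,\eta)$ is a majorant.

The second inequality and (A.1) give $FF^*\preceq12\kappa^2KK^*+3\eta^2I$. Therefore

$$1+\sigma_j(F)^2/\eta^2\le6\bigl(1+2\kappa^2\sigma_j(K)^2/\eta^2\bigr).$$

The matrix $F$ has at most $\ell$ nonzero singular values, and $\ell\ge2N$. We conclude that

$$m\le\ell\log_26+N/\ln2\le4\ell.\qquad\square$$
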